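# A sharp Myshkis-type theorem for scalar fractional-order interval systems of order at most 1/2 with time-varying delay

Claude

*Autonomous unpublished manuscript*

**Abstract:**
The robust stability region of the Caputo equation $D^\alpha x=-ax-b(t)x(t-d(t))$ is determined exactly for $0<\alpha\le 1/2$ and $a\ge0$, when $b(t)$ varies freely in $[\underline b,\overline b]$ and $d(t)$ varies freely in $[0,\tau]$. For $a=0$ the condition is $\underline b>0$ and
$$\overline b\,\tau^\alpha<\frac{\Gamma(1+\alpha)}{2(1-2^{1+\alpha})\zeta(-\alpha)},$$
which replaces the classical constant $3/2$. The worst delay is the one produced by periodic sampling. This property fails for every $\alpha\in(1/2,1)$, where the exact constant remains open. The proof applies to any integrable completely monotone impulse response $g$ for which $\sqrt t\,g(t)$ is nonincreasing. For stable single-input single-output plants of this kind, in any dimension, it gives all robustly stabilizing static gains.

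## 1. Introduction

Fractional-order equations describe diffusion, viscoelasticity and other processes with long memory. When such a process is controlled over a network, the loop contains a delay for which often only an upper bound is known. The basic design question is how much gain a given bound permits.

For the integer-order equation $\dot x=-bx(t-d(t))$, with $b>0$ and $0\le d(t)\le\tau$, the answer is the theorem of Myshkis [2], extended in [3, 4]: stability holds for every delay exactly when $b\tau<3/2$. A constant delay permits $\pi/2$ and periodic sampling permits $2$, so neither is the worst case.

For scalar fractional-order equations, exact regions are known when the delay is constant [5, 6]. With a time-varying delay, positive systems have an exact but delay-independent criterion [7]. The fractional Halanay inequalities [8, 9] require the undelayed term to dominate the delayed one. Delay-dependent linear matrix inequalities (LMIs), such as those proposed in [10, 11], are offered only as sufficient conditions.

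The starting point of this paper is the work of Badri and Sojoodi [1]. They posed the robust stability and stabilization problems for fractional-order interval systems with time-varying delay, and treated them by carrying over an integer-order LMI by means of [12]. That step is not valid in general (Remark 1), so the true dependence on the order has to be found directly.

This paper makes the following contributions:

- For $0<\alpha\le1/2$ and nonnegative damping, an explicit necessary and sufficient condition is obtained for the scalar interval system (Theorem 2).
- The condition is shown to be insufficient for every $\alpha\in(1/2,1)$. Without damping, its error is exponentially small in $1/(2\alpha-1)$ as $\alpha\downarrow1/2$ (Theorem 3).
- For the class of impulse responses described in the abstract, an explicit disturbance bound and the exact set of stabilizing static gains are derived (Theorems 1 and 4).

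We know of no earlier sharp fractional counterpart of the $3/2$ theorem. The instability under sampling is a standard calculation of the kind used for explicit product-integration schemes [13], and the square-wave response that appears in it is familiar from relay systems [14]. The new point is that no other delay is worse. The proof borrows the overshoot law of a subordinator [15] and the idea of an extremal trajectory [16].

Section 2 formulates the problem and collects lemmas. Section 3 proves the theorems, Section 4 gives two examples, and Section 5 concludes.

**Notations**: $s^\pm=\max\{\pm s,0\}$. The supremum norm is $\|\cdot\|$, and $\|\cdot\|_T$ is the supremum norm on $[0,T]$. Convolution is $(g*u)(t)=\int_0^\infty g(r)u(t-r)\,dr$. The Riemann zeta function is $\zeta$, and $\eta(s)=(1-2^{1-s})\zeta(s)$.

## 2. Preliminaries and problem formulation

Let $0<\alpha<1$ and $\tau>0$. The system under study is

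$$\begin{cases}D^\alpha x(t)=-ax(t)-b(t)x(t-d(t))+f(t),&t>0,\\ x(t)=\phi(t),&t\in[-\tau,0].\end{cases}\tag{1}$$

Here $\phi$ is continuous, $f$ is bounded and measurable, $a$ is constant, and $b,d$ are measurable, with

$$0\le\underline a\le a\le\overline a,\qquad \underline b\le b(t)\le\overline b,\qquad 0\le d(t)\le\tau.\tag{2}$$

The Caputo equation $D^\alpha x=h$ means $x(t)=x(0)+\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}h(s)\,ds$.

**Definition 1**: A family of scalar or vector systems is *robustly stable* if there is a constant $c$ such that every solution of every member satisfies

$$|x(t)|\le c\left((1+t)^{-\alpha}\|\phi\|+\|f\|\right),\qquad t\ge0.\tag{3}$$

Let $\mathcal K$ be the class of locally integrable functions on $[0,\infty)$ of the form

$$g(t)=\int_{(0,\infty)}e^{-\sigma t}\,m(d\sigma),\qquad m\ge0,\qquad g(0+)=\infty.\tag{4}$$

These functions are completely monotone. For $g\in\mathcal K$ put $G=\int_0^\infty g\in(0,\infty]$ and

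$$\Theta(\tau)=\sum_{j\ge0}(-1)^j\int_{j\tau}^{(j+1)\tau}g(t)\,dt=\int\frac{\tanh(\sigma\tau/2)}{\sigma}\,m(d\sigma).\tag{5}$$

The hypothesis that singles out the order $1/2$ is

$$\sqrt t\,g(t)\ \text{ is nonincreasing on }(0,\infty).\tag{H}$$

**Lemma 1** [17]: The functions $E_\alpha(-s)$ and $E_{\alpha,\alpha}(-s)$ are positive and decreasing for $s\ge0$, and $E_\alpha(-s)=O(1/s)$. For $a\ge0$, the impulse response $g_a(t)=t^{\alpha-1}E_{\alpha,\alpha}(-at^\alpha)$ of $1/(s^\alpha+a)$ belongs to $\mathcal K$, with $G=1/a$ and

$$m(d\sigma)=\frac{\sin\pi\alpha}{\pi}\,\frac{\sigma^\alpha\,d\sigma}{\sigma^{2\alpha}+2a\sigma^\alpha\cos\pi\alpha+a^2}.\tag{6}$$

Write $\Theta_a$ for the function (5) of $g_a$. By Lemma 1, $g_a\le g_0$ and $\Theta_a$ is continuous in $a\ge 0$. If $\alpha\le1/2$, then $g_a$ satisfies (H) and $\Theta_a$ decreases with $a$. The Mellin transform $\int_0^\infty\sigma^{-\alpha-1}\tanh(\sigma/2)\,d\sigma=-2\Gamma(-\alpha)\eta(-\alpha)$ gives

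$$\Theta_0(\tau)=\frac{\tau^\alpha}{M_0(\alpha)},\qquad M_0(\alpha)=\frac{\Gamma(1+\alpha)}{2\eta(-\alpha)}.\tag{7}$$

**Lemma 2** [18, Theorem 7.3]: Let $\kappa\in\mathcal K$ be integrable, with Laplace transform $\hat\kappa$, and let $q=1/\hat\kappa(0)$. Then

$$1/\hat\kappa(s)=q+\int_0^\infty(1-e^{-sr})\nu(r)\,dr,\tag{8}$$

where $\nu$ is completely monotone and $\int_0^\infty\min\{1,r\}\nu(r)\,dr<\infty$.

This is the statement that the reciprocal of a Stieltjes function is a complete Bernstein function. There is no linear term in (8) because $\kappa(0+)=\infty$. Since $\nu\not\equiv0$, it is positive and strictly decreasing.

**Lemma 3**: Consider a family of systems $D^\alpha x=A(t)x+A_d(t)x(t-d(t))+f$ with uniformly bounded measurable coefficients and $0\le d\le\tau$. It is robustly stable if and only if there is a common constant $c$ such that

$$\|x\|_T\le c\|f\|_T\quad\text{for all }T,\text{ whenever }\phi=0.\tag{9}$$

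In that case, for each $\theta\in(0,1)$, the conditions $\phi=0$ and $|f(t)|\le(1+t)^{-\theta}$ imply $|x(t)|\le c_\theta(1+t)^{-\theta}$.

**Proof**: Causality shows that (3) implies (9). Assume (9), let $\phi=0$, and put $\omega(t)=(T_0+t)^\theta$ with $T_0\ge1$. Marchaud's formula gives

$$D^\alpha(\omega x)=\omega D^\alpha x+\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{\omega(t)-\omega(t-s)}{s^{1+\alpha}}\,x(t-s)\,ds.$$

This holds for smooth $D^\alpha x$, and its integrated form extends to all bounded $D^\alpha x$ by density in $L^1$. The integral is bounded by

$$T_0^{-\alpha}\|\omega x\|_t\int_0^1\big((1-s)^{-\theta}-1\big)s^{-1-\alpha}\,ds,$$

and $\omega(t)/\omega(t-d)=1+O(1/T_0)$ for $t\ge d$. Hence $\omega x$ solves the same system with a forcing bounded by $|\omega f|+O(T_0^{-\alpha})\|\omega x\|_t$. For large $T_0$, (9) yields $\|\omega x\|_T\le2c\|\omega f\|_T$. This is the last assertion.

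For $f=0$ and general $\phi$, subtract from $x$ the function equal to $\phi$ for $t\le0$ and to $\phi(0)E_\alpha(-t^\alpha)$ for $t\ge0$. The difference has zero history and forcing $O((1+t)^{-\alpha})\|\phi\|$. The choice $\theta=\alpha$ and superposition give (3). ∎

**Lemma 4**: Let $g\in\mathcal K$ and $a=1/G\ge0$. Let $b$ be constant, let $d(t)=t-\tau\lfloor t/\tau\rfloor$ be the sampling delay, and let

$$y(t)=1-\int_0^tg(t-s)\big[a+by(s-d(s))\big]\,ds.$$

If $b\le-a$ or $b\,\Theta(\tau)\ge1$, then $y$ does not tend to zero. If the inequality is strict, $y$ is unbounded.

**Proof**: Put $\hat y(\xi)=\sum_{n\ge0}y(n\tau)\xi^n$ and

$$W(\xi)=\sum_{j\ge0}\xi^{j+1}\int_{j\tau}^{(j+1)\tau}g=\int\frac{\xi(1-e^{-\sigma\tau})}{\sigma(1-\xi e^{-\sigma\tau})}\,m(d\sigma).$$

Then $W(-1)=-\Theta$, $W(0)=0$, $W(1-)=G$, and $W'$ is bounded on $[-1,0]$. If $y$ is bounded, then

$$(1+bW(\xi))\,\hat y(\xi)=\frac{1-aW(\xi)}{1-\xi},\qquad|\xi|<1.\tag{10}$$

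If $b<-a$ or $b\Theta>1$, then $1+bW$ vanishes at a point of $(-1,1)$. There $1-aW=1+a/b\ne0$, which contradicts (10). If $b=-a$, then $y\equiv1$. If $b\Theta=1$ and $y\to0$, then $\hat y=o(1/(1+\xi))$ as $\xi\downarrow-1$. The left side of (10) then tends to $0$, while the right side tends to $(1+a\Theta)/2$. ∎

**Remark 1**: The integer-order LMI (17) of [1] does not guarantee fractional-order stability. In its notation take $A=0$, $B=-b<0$, $Q=0$, $Z=\tau$, $P=1/b$ and $(N_1,N_2,N_3)=(-1,1,0)$. After a Schur complement, its quadratic form on the subspace $\dot x=-bx_d$ equals $-x^2-(1-b^2\tau^2)x_d^2$. By Finsler's lemma, the LMI is feasible whenever $b\tau<1$.

A constant delay, however, is destabilizing when $b\tau^\alpha>(\pi-\alpha\pi/2)^\alpha$ [6]. Both inequalities hold for $\alpha=1/2$, $b=50$ and $\tau=0.01$. The functional used in [1] contains a double integral of $\dot x^TZ\dot x$, which the transfer lemma quoted there does not allow.

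## 3. Main results

An input-output estimate is proved first. The stability and stabilization criteria are then derived from it.

### 3.1. *Robust stability*

**Theorem 1**: Let $g\in\mathcal K$ be integrable and satisfy (H), and suppose that

$$\gamma=\min\{1-\overline b^{\,+}\Theta(\tau),\ 1-\underline b^{\,-}G\}>0.\tag{11}$$

Let $u$ be measurable, locally bounded and zero for $t<0$. Suppose that $y=-g*u$ and $u(t)=b(t)y(t-d(t))-f(t)$ for almost every $t\ge0$, with $b,d$ as in (2). Then

$$\|y\|_T\le\frac{G}{\gamma}\,\|f\|_T\qquad\text{for every }T.$$

**Proof**: Rescale time so that $\tau=1$. Then divide $g$ by $\Theta(1)$ and multiply $u,b,f$ by it, so that $\Theta(1)=1$. Steps 1–5 use neither (H) nor (11).

*Step 1: an auxiliary output.* Define

$$\kappa(t)=\sum_{j\ge0}(-1)^jg(t+j)=\int\frac{e^{-\sigma t}}{1+e^{-\sigma}}\,m(d\sigma),\qquad U(t)=\int_0^t\kappa.\tag{12}$$

Then $\kappa\in\mathcal K$, $g=\kappa+\kappa(1+\cdot)$ and $U(1)=1$. With $q,\nu$ from Lemma 2, it follows that $qG=2-q$. For $h,s>0$ put

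$$P_h(s)=\int_0^h\kappa(r)\nu(h-r+s)\,dr.$$

We claim that

$$\int_0^\infty P_h=1-qU(h),\qquad\kappa(h+\cdot)=P_h*\kappa,\tag{13}$$

where both kernels in the convolution are supported on $(0,\infty)$. By (8), the function $n(t)=q+\int_t^\infty\nu$ satisfies $\kappa*n=1$ on $(0,\infty)$. This gives the first identity. Splitting the integral $(\kappa*n)(h+t)=1$ at $h$ gives $\kappa(h+\cdot)*n=P_h*1$. Laplace transformation then gives the second.

Moreover,

$$\nu(s+h)\le\frac{P_h(s)}{U(h)}<\nu(s),\qquad\frac{P_h(s)}{U(h)}\ \text{ is nonincreasing in }h.\tag{14}$$

Indeed, this ratio is the expectation of $\nu(s+Z_h)$, where $Z_h\in(0,h)$ has $\Pr(Z_h>r)=U(h-r)/U(h)$. This probability is nondecreasing in $h$, because $\kappa/U$ decreases.

To any input $u\in L^\infty(\mathbb R)$ attach the continuous causal outputs

$$p=-\kappa*u,\qquad z=\kappa(1+\cdot)*u=-P_1*p,\qquad y=-g*u=p-z.$$

*Step 2: an extremal class.* Fix $T$, put $F=\|f\|_T$, and choose $N>\|u\|_T$. Let $\operatorname{sat}$ be the projection onto $[-N,N]$. For an arbitrary input define the *levels*

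$$\ell_+(s)=\operatorname{sat}\big(\max\{\underline by(s),\overline by(s)\}+F\big),\qquad \ell_-(s)=\operatorname{sat}\big(\min\{\underline by(s),\overline by(s)\}-F\big).$$

Call the input *admissible up to $t_0$* if

$$\min_{[t-1,t]}\ell_-\le u(t)\le\max_{[t-1,t]}\ell_+\quad\text{for a.e. }t\le t_0.\tag{15}$$

The given input is admissible up to $T$. Two facts will be used repeatedly. Changing an input after $t_0$ does not change its levels up to $t_0$. Any value $u(t)=\ell_\pm(s)$ with $s\in[t-1,t]$ satisfies (15).

Let $\mathcal U$ be the set of inputs admissible on all of $\mathbb R$. An input admissible up to $t_0$ extends to a member of $\mathcal U$: use the value $\ell_+(t_0+j)$ on $(t_0+j,t_0+j+1]$ for $j=0,1,\dots$

The set $\mathcal U$ is bounded, and it is invariant under time shifts and under $u\mapsto-u$. It is weak-$*$ sequentially compact, because weak-$*$ convergence of bounded inputs gives locally uniform convergence of the outputs. Therefore

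$$R=\sup_{u\in\mathcal U}\|p\|$$

is finite, and some member of $\mathcal U$ has $p(1)=-R$. By (13), $|y|\le(2-q)R=qGR$ on $\mathcal U$. So it suffices to prove $qR\le F/\gamma$.

For any bounded input put $\delta=R-p$ and $\rho=R+p$. Both are nonnegative for as long as the input is admissible. By (13), for every bounded input and every $h>0$,

$$\begin{aligned}\delta(t+h)&=(P_h*\delta)(t)+qRU(h)+\int_0^h\kappa(r)u(t+h-r)\,dr,\\ \rho(t+h)&=(P_h*\rho)(t)+qRU(h)-\int_0^h\kappa(r)u(t+h-r)\,dr.\end{aligned}\tag{16}$$

*Step 3: constant inputs.* Suppose that $\delta\ge0$ on $(-\infty,t_0]$ and that $u$ equals a constant $v$ after $t_0$. Put $e(h)=\delta(t_0+h)/U(h)$. Then:

(i) $e$ is nonincreasing, and $e(1)=R+z(t_0)+v$.

(ii) If $e(1)\le0$, then $z$ is nonincreasing on $[t_0,\infty)$.

The monotonicity of $e$ follows from (14) and (16). The other claims follow from

$$R+z(t_0+h)+v=\delta(t_0+h+1)=U(h+1)\,e(h+1),\qquad h\ge0.$$

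For any bounded input, $z$ is Lipschitz and $\dot z=\kappa(1)u+\kappa'(1+\cdot)*u$. The last term is continuous and causal. If $\delta\ge0$ up to $t_0$, replace the input after $t_0$ by $v=-R-z(t_0)$. By (ii), the last term is at most $\kappa(1)(R+z(t_0))$ at $t_0$. Hence, for as long as an input is admissible,

$$\dot z\le\kappa(1)(u+R+z)\quad\text{a.e.}\tag{17}$$

*Step 4: a rise of $z$ keeps $p$ away from $R$.* Let $\lambda(r)=\kappa(r)/\kappa(1)-1$, which is nonnegative and decreasing on $(0,1]$. We show that every $u\in\mathcal U$ satisfies

$$\delta(t)\ge\int_0^1\lambda(r)\,\dot z(t-r)^+\,dr\qquad\text{for all }t.\tag{18}$$

It is enough to take $t=1$. Using the levels of $u$, define

$$v_0=\min_{[0,1]}\ell_-=\ell_-(s_0),\quad s_0\in[0,1],\qquad\chi(t)=\min_{[t-1,0]}\ell_-,\quad t\in[0,1].$$

The function $\chi$ is continuous and nondecreasing, and $\chi(1)\ge v_0$. By (15), $u\ge\min\{\chi,v_0\}$ a.e. on $(0,1)$.

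Let $u_1$ equal $u$ up to time $0$ and $\chi$ on $(0,1]$. It is admissible up to $1$. Outputs will carry the same mark as their inputs. Let $t_*$ be the first $t\in[0,1]$ at which

$$\chi(t)\ge\min\{v_0,\,-R-z_1(t)\},$$

and let $v_*$ be the right side at $t_*$. Define $\bar u=u_1$ up to $t_*$ and $\bar u=v_*$ afterwards.

Before $t_*$ we have $\chi<v_0$, and after $t_*$ we have $\min\{\chi,v_0\}\ge v_*$. Thus $w=u-\bar u$ is nonnegative on $(0,1)$, and it vanishes before $0$. The function $\bar z$ is nonincreasing on $[0,t_*]$ by (17), and after $t_*$ by (ii). Since $\kappa'\le0$, it follows that

$$\dot z^{\,+}\le\kappa(1)\,w\quad\text{a.e. on }(0,1).\tag{19}$$

Next we prove

$$\bar\delta(1)\ge-\kappa(1)\int_0^1w.\tag{20}$$

If $t_*=1$, then $\bar\delta(1)=\delta_1(1)\ge0$. If $t_*<1$ and $v_*=-R-z_1(t_*)$, then (i) gives $e(1)=0$, and so $\bar\delta(1)\ge0$.

In the remaining case $t_*<1$ and $v_*=v_0$. Let $u_2$ equal $u$ up to $s_0$ and $\bar u$ afterwards. At each $t\in(s_0,s_0+1]$ its value is a level $\ell_-(s)$ with $t-1\le s\le s_0$. So $u_2$ is admissible up to $s_0+1$, and

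$$0\le\delta_2(s_0+1)=\bar\delta(s_0+1)+\int_0^{s_0}\kappa(s_0+1-t)w(t)\,dt\le\bar\delta(s_0+1)+\kappa(1)\int_0^1w.$$

By (i),

$$\bar\delta(1)\ge\frac{U(1-t_*)}{U(1+s_0-t_*)}\,\bar\delta(s_0+1).$$

The factor lies in $(0,1]$, so (20) follows.

Finally,

$$\delta(1)=\bar\delta(1)+\int_0^1\kappa(r)w(1-r)\,dr\ge\int_0^1\big(\kappa(r)-\kappa(1)\big)w(1-r)\,dr,$$

and (19) gives (18).

We use (18) to bound the recent maxima of $y$. For $u\in\mathcal U$ write

$$Y(r)=\max_{[-r,0]}y,\qquad\beta(s)=\dot z(-s)^+,\qquad L=R-z(0)=(P_1*\rho)(0)+qR\ge qR.$$

For $-1\le-r\le t\le0$, inequality (18) and the monotonicity of $\lambda$ give

$$y(t)=L+\big(z(0)-z(t)\big)-\delta(t)\le L+\int_0^r\beta-\int_r^1\lambda\beta.$$

Maximize over $t$, multiply by $\kappa(r)$, and integrate over $(0,1)$. The coefficient of $\beta$ becomes $1-U-\lambda U=1-U\kappa/\kappa(1)$. Since $\beta\le2\kappa(1)\|u\|$, we obtain

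$$\int_0^1\kappa Y\le L+2\Delta\|u\|,\qquad\Delta=\int_0^1\big(\kappa(1)-U(r)\kappa(r)\big)^+dr.\tag{21}$$

*Step 5: the extremal input.* From now on $u\in\mathcal U$ has $p(1)=-R$, that is, $\rho(1)=0$. We show that

$$\ell_+(0)=\max_{[0,1]}\ell_+\ge qR.\tag{22}$$

Put $J=\int_0^\infty\nu(r)\rho(1-r)\,dr$. Use (16) with $t=1-h$, together with (14) and (15), to get

$$\max_{[-h,1]}\ell_+\ge qR+\int_h^\infty\nu(r)\rho(1-r)\,dr.$$

Letting $h\downarrow0$ shows that $J<\infty$ and $\max_{[0,1]}\ell_+\ge qR+J$.

If $J=0$, then $p$, $y$ and $\ell_+$ are constant up to time $1$, and (22) holds. Suppose $J>0$, and let $s\in(0,1]$. Replacing $u$ on $(1,1+s]$ by $\ell_+(s)$ is admissible, so the new input has $\rho(1+s)\ge0$. By (16) and (14),

$$\ell_+(s)\le qR+\frac{(P_s*\rho)(1)}{U(s)}<qR+J.$$

The maximum over $[0,1]$ is therefore attained at $0$, which proves (22).

Now $R=-p(1)=z(0)+\int_0^1\kappa(r)u(1-r)\,dr$. By (15) and (22),

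$$L\le\int_0^1\kappa(r)\max_{[-r,0]}\ell_+\,dr.\tag{23}$$

*Step 6: conclusion.* The weight $1/(1+e^{-\sigma})$ in (12) increases with $\sigma$. Chebyshev's integral inequality for the measure $e^{-\sigma t}m(d\sigma)$ gives

$$\kappa'/\kappa\le g'/g.\tag{24}$$

By (H), $\sqrt t\,\kappa(t)$ is then nonincreasing. For $0<r\le1$ this yields

$$\kappa(r)\ge\kappa(1)/\sqrt r,\qquad U(r)=\int_0^1r\kappa(rs)\,ds\ge\sqrt r.$$

Hence $\Delta=0$.

If $\underline b^{\,-}qGR+F\ge qR$, then $qR\le F/\gamma$ at once. Otherwise, since $|y|\le qGR$, every $s$ with $\ell_+(s)\ge qR$ has $y(s)>0$ and $\ell_+(s)\le\overline b^{\,+}y(s)+F$. By (22), this applies at every maximizing point in (23). So (21) gives $L\le\overline b^{\,+}L+F$, and $qR\le L\le F/\gamma$. ∎

The bound in Theorem 1 degenerates for $g_a$ as $a\downarrow0$. The next lemma handles this case, for every order.

**Lemma 5**: Let $0<\alpha<1$ and $\tau=1$. Form $\kappa,U,\Delta$ from $g_0/\Theta_0(1)$ by (12) and (21). Choose $h\in(0,1)$ with $U(h)<1/6$, and put $\Lambda=U(h)/(h\kappa(1))$. If

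$$\underline b>0,\qquad\overline b\,\Theta_0(1)<1-4(1+\Lambda)\Delta,$$

then (1) with $a\in[0,\varepsilon]$ is robustly stable for some $\varepsilon>0$.

**Proof**: Apply Steps 1–5 to $g_\varepsilon$. By dominated convergence, its quantities $\Theta$, $U(h)$, $\Lambda$ and $\Delta$ tend to those of $g_0$ as $\varepsilon\downarrow0$. We use the same letters for them and work in the normalized variables. Thus, for small $\varepsilon$, we have $U(h)\le1/6$, and both $\underline b$ and $1-\overline b-4(1+\Lambda)\Delta$ are bounded below by a positive constant.

Put $F'=F/\underline b\ge F$. The extremal input satisfies $\|u\|\le2R+F'$. By (22), $y(0)\ge-F'$. Consequently

$$\delta(0)=L-y(0)\le L+F',\qquad\max_{[-r,0]}\ell_+\le\overline b\,Y(r)+F'.$$

Now (21) and (23) give

$$(1-\overline b)L\le2\Delta(2R+F')+F'.\tag{25}$$

Since $\kappa(h-r)$ increases and $\nu(r+s)$ decreases in $r$, Chebyshev's inequality gives

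$$P_h(s)\le\frac{U(h)}h\int_0^h\nu(r+s)\,dr\le\Lambda P_1(s).$$

As $\Lambda\ge1$, (16) yields $\rho(h)\le\Lambda L+U(h)\|u\|$. Also $|\rho(h)-\rho(0)|\le2U(h)\|u\|$, because $\kappa$ decreases. Therefore

$$2R=\delta(0)+\rho(0)\le(1+\Lambda)L+F'+\tfrac12\|u\|,$$

so $R\le(1+\Lambda)L+2F'$. Together with (25), this bounds $R$ by a multiple of $F$ that does not depend on $\varepsilon$.

Thus (9) holds for $a=\varepsilon$ with a constant $c$ independent of small $\varepsilon$. Fix $\varepsilon\le1/(2c)$. For $a\in[0,\varepsilon]$, treat $(\varepsilon-a)x$ as part of the forcing. This gives (9) with $2c$, and Lemma 3 applies. ∎

**Theorem 2**: Let $0<\alpha\le1/2$. The interval system (1)–(2) is robustly stable if and only if

$$-\underline a<\underline b\qquad\text{and}\qquad\overline b\,\Theta_{\underline a}(\tau)<1.\tag{26}$$

For $\underline a=0$ this reads

$$\underline b>0,\qquad\overline b\,\tau^\alpha<M_0(\alpha)=\frac{\Gamma(1+\alpha)}{2(1-2^{1+\alpha})\zeta(-\alpha)}.$$

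If (26) fails, a constant gain and the sampling delay produce an unforced solution that does not tend to zero.

**Proof**: Assume (26). For $\phi=0$ and $a>0$, the solution is $x=-g_a*u$ with $u=bx(\cdot-d)-f$. Since $\Theta_a\le\Theta_{\underline a}$, Theorem 1 gives (9) uniformly when $a$ is bounded away from zero. If $\underline a=0$, rescale time so that $\tau=1$. Small values of $a$ are then covered by Lemma 5, where $\Delta=0$ by Step 6. Lemma 3 gives robust stability.

For necessity take $a=\underline a$, $\phi\equiv1$ and $f=0$, and apply Lemma 4 with $b=\underline b$ or $b=\overline b$. ∎

**Remark 2**: The threshold does not depend on allowing discontinuous delays. The sampling delay is an a.e. limit of smooth delays in $[0,\tau]$ with $\sup\dot d<1$, and the corresponding solutions converge on bounded intervals. So (26) is also necessary for (3) to hold with one constant over all such smooth delays.

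**Corollary 1**: Let $0<\alpha\le1/2$, and consider

$$D^\alpha x_i=-a_ix_i-b_i(t)x_i(t-d(t))+\sum_{j\ne i}\big(A_{ij}(t)x_j+B_{ij}(t)x_j(t-d(t))\big)+f_i,$$

with $a_i>0$, $b_i(t)\in[\underline b_i,\overline b_i]$, $|A_{ij}(t)|+|B_{ij}(t)|\le n_{ij}$ and $0\le d(t)\le\tau$. Define the matrix $S$ by

$$S_{ii}=\min\{a_i(1-\overline b_i^{\,+}\Theta_{a_i}(\tau)),\ a_i-\underline b_i^{\,-}\},\qquad S_{ij}=-n_{ij}\quad(i\ne j).$$

If the LMI $PS+S^TP>0$ has a diagonal solution $P>0$, the system is robustly stable.

**Proof**: The LMI makes $S$ a nonsingular M-matrix, so $S_{ii}>0$ and $S^{-1}\ge0$ entrywise. For $\phi=0$, Theorem 1 gives $\sum_jS_{ij}\|x_j\|_T\le\|f_i\|_T$. Hence (9) holds. ∎

The restriction on the order in Theorem 2 cannot be removed. For $a=0$, let $M(\alpha)$ be the supremum of the numbers $\mu$ such that (1) is robustly stable whenever $\underline b>0$ and $\overline b\tau^\alpha<\mu$. Theorem 2 states that $M=M_0$ on $(0,1/2]$.

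**Theorem 3**: Let $1/2<\alpha<1$.

(a) For every $a\ge0$ and $\tau>0$, there is a constant gain $b\in(0,1/\Theta_a(\tau))$ for which (1) is not robustly stable.

(b) There are constants $c_1,c_2>0$ such that, for all $\alpha>1/2$ sufficiently close to $1/2$,

$$e^{-c_2/(2\alpha-1)}\le1-\frac{M(\alpha)}{M_0(\alpha)}\le e^{-c_1/(2\alpha-1)}.$$

**Proof**: (a) Rescale so that $\tau=1$, and write $g=g_a$ and $\Theta=\Theta_a$. Let $T=1+\varepsilon$ and

$$\vartheta=\frac{2\varepsilon^\alpha}{\Gamma(1+\alpha)\Theta(1)},$$

with $\varepsilon\in(0,1)$ so small that $\vartheta\le1$. Define $u=1$ on $(0,1]$, $u=1-\vartheta$ on $(1,T]$, and $u(t+T)=-u(t)$.

The improper integral $x=-g*u$ converges, and $x(t+T)=-x(t)$. Since $g$ decreases and $g\le g_0$,

$$|x(t+\varepsilon)-x(t)|\le2\int_0^\varepsilon g\le\vartheta\,\Theta(1).$$

Furthermore,

$$x(0)=\Theta(T)-\vartheta\int_0^\varepsilon\sum_{j\ge0}(-1)^jg(r+jT)\,dr\ge\Theta(1+\varepsilon)-\tfrac12\vartheta^2\Theta(1).\tag{27}$$

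We have $\Theta'(1)>0$ and $\vartheta^2=O(\varepsilon^{2\alpha})=o(\varepsilon)$. So $x(0)>\Theta(1)$ for small $\varepsilon$.

Put $b=1/x(0)$. Then $bx(\varepsilon)\ge1-\vartheta$ and $bx(1)\le-1+\vartheta\le1-\vartheta$. Hence $bx(s_1)=1-\vartheta$ for some $s_1\in[\varepsilon,1]$. Let $d$ be $T$-periodic, equal to $t$ on $(0,1]$ and to $t-s_1$ on $(1,T]$. Then $0\le d\le1$ and $u(t)=bx(t-d(t))$.

Let $\tilde x=-g*(u\mathbf 1_{t>0})$. Since $u$ has a bounded primitive, $x-\tilde x=O((1+t)^{\alpha-1})$ for $t\ge0$. The function $\tilde x$ solves (1) with $\phi=0$ and $f=-b(x-\tilde x)(\cdot-d)$. Robust stability would give $\tilde x\to0$ by Lemma 3, and hence $x\to0$. This is impossible, because $x$ is periodic and nonzero.

(b) Let $a=0$ and $\alpha\le3/4$. By (27),

$$x(0)/\Theta(1)\ge1+\varepsilon/3-c\,\varepsilon^{2\alpha},$$

with $c\ge1$ independent of $\alpha$. Choose $\varepsilon^{2\alpha-1}=1/(6c)$, which is allowed for $\alpha$ near $1/2$. Then part (a) gives $1-M/M_0\ge\varepsilon/7$. This is the lower bound.

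Lemma 5 gives $1-M/M_0\le4(1+\Lambda)\Delta$. Here $\Lambda$ and $\kappa(1)$ can be bounded uniformly for $\alpha\in[1/2,3/4]$. By (24), $\psi(r)=r^{1-\alpha}\kappa(r)$ decreases, and so $U(r)\ge r^\alpha$ on $(0,1]$.

Inequality (24) is strict, because $m$ is not a point mass. By compactness, $\psi'/\psi\le-c_3<0$ for $(\alpha,r)\in[1/2,3/4]\times[1/2,1]$. Thus

$$\frac{U(r)\kappa(r)}{\kappa(1)}\ge r^{2\alpha-1}e^{c_3\min\{1-r,\,1/2\}}.$$

If $2\alpha-1\le c_3/2$, the right side is at least $1$ for $r\ge r_0=e^{-c_3/(2(2\alpha-1))}$. Hence $\Delta\le\kappa(1)r_0$, which gives the upper bound. ∎

### 3.2. *Robust stabilization*

Consider the single-input single-output case of the plant in [1], under static output feedback:

$$D^\alpha x(t)=Ax(t)+Bu(t-d(t))+f(t),\qquad y=Cx,\qquad u=-Ky.\tag{28}$$

Here $x\in\mathbb R^n$, and the constant triple $(A,B,C)$ ranges over a compact uncertainty set. Put

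$$\Phi(t)=t^{\alpha-1}E_{\alpha,\alpha}(At^\alpha),\qquad g=C\Phi B.$$

Call the plant *stable* if every eigenvalue of $A$ is nonzero and has $|\arg|>\alpha\pi/2$. Then $\Phi$ is integrable [19], and $G=-CA^{-1}B$.

**Theorem 4**: Suppose that every plant in the uncertainty set is stable and has an impulse response $g\in\mathcal K$ satisfying (H). Then (28) is robustly stable over all measurable delays $0\le d(t)\le\tau$ if and only if, for every plant,

$$-\frac1G<K<\frac1{\Theta(\tau)}.\tag{29}$$

**Proof**: Assume (29), fix a plant, and let $\phi=0$. Put $v=Ky(\cdot-d)$ and $\tilde y=-g*v$. Then

$$x=\Phi*f-\Phi B*v,\qquad v=K\tilde y(\cdot-d)+K(C\Phi*f)(\cdot-d).$$

Theorem 1 bounds $\|\tilde y\|_T$ by a multiple of $\|f\|_T$. The same then holds for $v$ and $x$, which is (9). This estimate persists, with twice the constant, under small changes of $(A,B,C)$. By compactness it is uniform over the set, and Lemma 3 applies.

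For necessity take $\phi\equiv-A^{-1}B/G$ and $f=0$. The free response is $1-G^{-1}\int_0^tg$, so Lemma 4 applies with $b=K$. ∎

**Corollary 2**: Let $0<\alpha\le1/2$. A plant satisfies the hypotheses of Theorem 4 in each of the following cases.

(a) $A=A^T<0$ and $C=B^T\ne0$.

(b) $A$ has no eigenvalue in the closed sector $|\arg|\le\alpha\pi$, including the origin, and

$$m_1(\sigma)=-\pi^{-1}\operatorname{Im}\,C(\sigma^\alpha e^{i\pi\alpha}I-A)^{-1}B$$

is positive, with $\sqrt\sigma\,m_1(\sigma)$ nondecreasing.

**Proof**: In case (a), orthogonal diagonalization writes $g$ as a nonzero nonnegative combination of kernels $g_{a_i}$. In case (b), moving the Laplace inversion contour onto the negative axis gives (4) with $m(d\sigma)=m_1(\sigma)\,d\sigma$. Hence

$$\sqrt t\,g(t)=\int_0^\infty e^{-s}s^{-1/2}\sqrt{s/t}\;m_1(s/t)\,ds$$

is positive and nonincreasing. ∎

## 4. Numerical examples

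The decimal values below illustrate the theorems and are not used in their proofs.

### 4.1. Example 1

Consider $D^\alpha x=-bx(t-d(t))$ with $b>0$. The Halanay conditions of [8, 9] do not apply, since there is no undelayed damping. Table 1 compares Theorem 2 with the constant-delay threshold $(\pi-\alpha\pi/2)^\alpha$.

Table 1. Exact upper limits for $b\tau^\alpha$.

| $\alpha$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| Time-varying delay | 0.997 | 1.012 | 1.044 | 1.095 | 1.166 |
| Constant delay | 1.116 | 1.231 | 1.343 | 1.446 | 1.535 |

At $\alpha=0.3$, the tolerable bound on a varying delay is about 43% of the constant-delay margin. At integer order it is about 95%.

The same constants settle the consensus protocol $D^\alpha x=-K\mathcal Lx(t-d(t))$ for $\alpha\le1/2$, where $\mathcal L$ is the Laplacian of a connected undirected graph. By diagonalization, agreement is reached for every common delay $d(t)\in[0,\tau]$ if and only if $0<K\lambda_{\max}(\mathcal L)\tau^\alpha<M_0(\alpha)$.

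### 4.2. Example 2 (robust stabilization)

The midpoint of the interval transfer function studied in [1] is

$$\frac{1.5s^{0.3}+1.5}{2s^{0.6}+3s^{0.3}+2}.$$

Its poles in the variable $s^{0.3}$ are $(-3\pm i\sqrt7)/4$, which lie outside the sector of Corollary 2(b). With $r=\sigma^{0.3}$ and $\theta=0.3\pi$,

$$r\,m_1(\sigma)=\frac{1.5\sin\theta}{\pi}\cdot\frac{r^2+4r^3\cos\theta+2r^4}{4+12r\cos\theta+(9+8\cos2\theta)r^2+12r^3\cos\theta+4r^4}.$$

The denominator has positive coefficients. The ratios of corresponding coefficients, in order of increasing degree, are $0,\ 0,\ 0.153\ldots,\ 1/3,\ 1/2$. They are nondecreasing, so the quotient increases with $r$, and Corollary 2(b) applies.

For this plant the stabilizing gains are therefore exactly $-4/3<K<1/\Theta(\tau)$. The static gain $K=1.4215$ was designed in [1] for $\tau=0.25$. Its exact margin on the midpoint plant solves $\Theta(\tau)=1/1.4215$. Expanding (5) for large $\tau$ gives

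$$\Theta(\tau)\approx0.75\left(1-0.4352\,\tau^{-0.3}-0.1406\,\tau^{-0.6}+0.1245\,\tau^{-0.9}\right),$$

which places the margin near $\tau=750$. No claim is made for the other plants in that interval family.

## 5. Conclusion

For orders up to $1/2$ and nonnegative damping, the robust stability region of the scalar fractional-order interval system with time-varying delay has been found exactly. Its upper boundary is set by periodic sampling and, without damping, is given by a value of the Riemann zeta function. The same estimate yields all stabilizing static gains for stable single-input single-output plants whose impulse response is completely monotone and satisfies (H).

For $1/2<\alpha<1$ the true threshold is strictly below the sampling threshold, and its exact value is not determined here. Negative damping and exact criteria for general coupled matrix systems are also outside these results.
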